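# Neighborhood Selection without Design Conditions: Estimating the Skeletons of High Dimensional Random DAGs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step estimators of the skeleton of a directed acyclic graph (DAG) begin by regressing each variable on the others. When there are far more variables than observations, the usual guarantees for this step restrict the correlations among the covariates. The random DAGs on which such estimators are tested violate these restrictions: their sparse eigenvalues are exponentially small in the mean degree $d$. We show that the randomness of the graph can replace conditions on the design. For a regression with random support and arbitrary Gaussian covariates, a polynomial time algorithm selects the variables exactly. Its sample size depends only polylogarithmically on the dimension $p$ and on the size of the signal. The guarantee extends to covariates that are descendants of the response. For Erdős–Rényi and scale-free DAGs with positive coefficients, we recover the adjacencies of all but about a fraction $\delta$ of the vertices from $\mathrm{poly}(d,\log p,1/\delta)$ standardized observations. No ordering, equal variances or faithfulness is assumed. The polynomials have large degree, so the result settles a question of complexity and does not supply a practical method.

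## 1 Introduction

Gene expression studies measure thousands of variables on a few hundred subjects. A useful theory of causal graphs for such data must let the number of vertices $p$ greatly exceed the sample size $n$. It should also let the degrees grow without making the computation exponential.

The PenPC algorithm of Ha, Sun and Xie (2014) was designed for this regime. It selects Markov blankets by regression with a log penalty, and then removes the edges between co-parents by conditional independence tests. The penalty was chosen to tolerate stronger correlations than the Lasso does. Its theory shows that a good local minimizer exists under conditions on the design, but not that this minimizer can be computed. Random graph models enter that theory only through a bound on the degrees.

These models are very badly conditioned. In the Erdős–Rényi model of that paper, with unit coefficients and mean degree $d$, a constant fraction of the variables are determined by their parents up to relative variance $2^{-d/20}$ (Section S.1). Guarantees based on sparse eigenvalues then call for exponentially many observations in $d$. Exhaustive search needs few observations but takes time $p^{\Omega(d)}$. Inverting the sample covariance matrix needs $n\ge p$.

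We prove that polynomial time and $\mathrm{poly}(d,\log p)$ observations can be had together.

1. If the support of a regression is random, exact variable selection is possible in polynomial time for every Gaussian design (Corollary 1). No irrepresentable or restricted eigenvalue condition is needed.
2. When the ordering is unknown, the covariates include descendants of the response, so the design depends on the support. Theorem 1 covers this case under a bound on standardized total effects.
3. With positive coefficients, that bound holds automatically at most vertices. This gives unconditional guarantees for the skeletons of random DAGs (Theorem 2 and Corollaries 2 and 3).

The guarantee for graphs concerns all but a small fraction of the vertices. We do not prove exact recovery of the entire skeleton.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states its properties and Section 5 concludes. The proofs are in the Supplementary Materials.

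## 2 Review of DAGs and Neighborhood Selection

### 2.1 Gaussian DAGs

Let $\mathcal G$ be a DAG on a set $V$ of $p$ vertices, and let
$$X_c=\sum_{i\in\mathrm{pa}(c)}b_{ci}X_i+\sigma_c\varepsilon_c ,\tag{1}$$
where the $\varepsilon_c$ are independent standard normal variables. The *family* of $c$ is $\{c\}\cup\mathrm{pa}(c)$. The *total effect* $t_{jv}$ is the sum, over directed paths from $v$ to $j$, of the products of the coefficients along the path.

Put $A_{cc}=1/\sigma_c$ and $A_{ci}=-b_{ci}/\sigma_c$ for $i\in\mathrm{pa}(c)$, with all other entries zero. The concentration matrix is $\Omega=A^{\mathsf T}A$, so
$$\Omega_{vj}=\sum_c A_{cv}A_{cj}.\tag{2}$$
The partial correlation given all other variables is $\rho_{vj}=-\Omega_{vj}/\sqrt{\Omega_{vv}\Omega_{jj}}$. The *Markov blanket* of $v$ is $\{j\ne v:\rho_{vj}\ne0\}$.

Suppose that $v$ lies on no cycle of length three or four in the skeleton. For $j\neq v$, the sum (2) then has at most one nonzero term. If all coefficients are positive, it follows that $\rho_{vj}>0$ exactly when $j$ is adjacent to $v$, and $\rho_{vj}<0$ exactly when they are co-parents. For such models the difficulty lies entirely in neighborhood selection.

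### 2.2 Neighborhood selection with correlated covariates

Selection by the Lasso relies on an irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). Concave penalties weaken this to eigenvalue-type conditions (Fan and Lv, 2011; Loh and Wainwright, 2017). Gao, Tai and Aragam (2023) point out that such conditions can fail in structural equation models. For random DAGs, Sondhi and Shojaie (2019) give a polynomial time method, assuming a bounded spectrum and a form of strong faithfulness.

Exhaustive search needs no bound on the condition number (Misra, Vuffray and Lokhov, 2020). Kelner, Koehler, Meka and Moitra (2020) asked which natural ill-conditioned models can be learned efficiently, and treated attractive and walk-summable models. Later work covers designs of small treewidth or with few outlying eigenvalues (Kelner, Koehler, Meka and Rohatgi, 2021, 2023). For DAGs with equal error variances, Daskalakis, Kandiros and Yao (2025) remove the condition number, but their polynomial time algorithm assumes bounded marginal variances. There is evidence that worst-case sparse regression is hard even for Gaussian designs (Gupte, Vafa and Vaikuntanathan, 2024).

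The closest work is that of Chandrasekaran, Meka and Stavropoulos (2025). For an arbitrary design and a random support of size $k$, they attain prediction error $\epsilon$ in polynomial time from $\mathrm{poly}(k,\log p,1/\epsilon)$ observations. The idea that a random support can replace assumptions on the design is theirs. Our problem needs two further things. Finding all the parents requires a residual exponentially smaller than the response, so the cost must be polynomial in the *logarithm* of the relative accuracy. In addition, our design depends on the support.

Several tools are borrowed:

- Lemma 3 is a Gaussian form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).
- Reweighting by small noisy observations comes from stochastic localization (Eldan, 2013).
- Adding noise to control adaptivity is familiar from Dwork et al. (2015).
- Our adaptive ridge matrix resembles that of sparse Bayesian learning (Tipping, 2001).
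- The proof of Lemma 2 uses the greedy approximation argument of Jones (1992).

## 3 Methods

The variables have mean zero. Let $\mathbf x_j\in\mathbb R^n$ be the observations of $X_j$ divided by $\sqrt n$. The algorithm has one integer parameter $Q$, which exceeds a large absolute constant and satisfies $Q\ge\log p$. Set
$$R=Q^5,\qquad m=Q^{120},\qquad m_0=m^{30}.$$
We have not tried to reduce these exponents. Running times count real arithmetic operations, elementary functions and random draws.

For a positive definite matrix $K$, write $\langle \mathbf a,\mathbf b\rangle_K=\mathbf a^{\mathsf T}K^{-1}\mathbf b$, with norm $\|\cdot\|_K$. A *whitening* of $K$ is a matrix $W$ with $WKW^{\mathsf T}=I$, so that $\|W\mathbf a\|=\|\mathbf a\|_K$. Let $\mathrm{clip}(\mathbf a)=\mathbf a/\max(1,\|\mathbf a\|)$. An *$m$-draw* from a distribution is an i.i.d. sample whose size is uniform on $\{0,\dots,m-1\}$.

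**The reweighting subroutine.** The input consists of a positive definite matrix $K_0$, a response $\mathbf y$, vectors $\mathbf a_w$ with $\|\mathbf a_w\|_{K_0}\le1$, and a probability vector $(\pi_w)$. We call the $\mathbf a_w$ *atoms*. Start with an empty list and $L_0\equiv1$. For $r=1,\dots,R$:

1. Append to the list an $m$-draw from $\nu_r(w)\propto\pi_wL_{r-1}(w)$, keeping repetitions.
2. Let $W_r$ be a whitening of
$$K_r=e^{1-r/Q^3}K_0+\sum_{w\text{ in the list}}\mathbf a_w\mathbf a_w^{\mathsf T}.$$
3. Draw a fresh $\boldsymbol\zeta_r\sim N(0,I)$, and put
$$\Delta_r(w)=Q^{-1/2}\,\mathrm{clip}(W_r\mathbf a_w),\qquad \mathbf y_r=Q^{-1/2}W_r\mathbf y+\boldsymbol\zeta_r .$$
4. Set $L_r(w)=L_{r-1}(w)\exp\{\langle\mathbf y_r,\Delta_r(w)\rangle-\|\Delta_r(w)\|^2/2\}$.

The output is the list. Its distribution does not depend on the choice of whitenings.

The weight $L_r(w)$ acts as a likelihood ratio for the hypothesis that $\mathbf a_w$ is a summand of $\mathbf y$. The matrix $K_r$ discounts any direction shared by many likely atoms. Because the response is seen only through added noise, we can compute how much the run has learned about the support. We will show that the true atoms stay nearly orthogonal, even though $K_r$ is chosen adaptively.

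**Step 1. (Candidate families)** If $p<m_0^4$, declare $V$ to be the only *block*. Otherwise, do the following for each vertex $v$, with $\mathbf y=\mathbf x_v$. Draw $U$ uniformly from $[0,1)$, and let $\mathcal P$ be an $m_0$-draw from the uniform distribution on $V\setminus\{v\}$. Consider every triple $(s,\lambda,u)$ with
$$s=2^{U+l}\|\mathbf y\|\ \ (0\le l\le Q+4),\qquad \lambda=2^{-l'}s\ \ (0\le l'\le 2Q),\qquad u\ne v,$$
where $l,l'$ are integers. For $j\ne v$, define
$$K_0=\lambda^2I+s^2\sum_{i\in\mathcal P}\frac{\mathbf x_i\mathbf x_i^{\mathsf T}}{\|\mathbf x_i\|^2},\qquad N_j=\frac{\|\mathbf x_j\|}{s}+\|\mathbf x_j\|_{K_0},\qquad \phi(\mathbf a)=\frac{\langle \mathbf a,\mathbf x_u\rangle_{K_0}}{\|\mathbf x_u\|_{K_0}},\tag{3}$$
$$\psi_j=\min\{Q^9,\ m^3|\phi(\mathbf x_j)|/N_j\}.$$

The atoms of variable $j$ are $\kappa\mathbf x_j/N_j$, where $\kappa=\pm(1-Q^{-12})^l$ and $0\le l\le Q^{14}$. Give each atom of $u$ weight $p$, and each atom of $j\neq u$ weight $e^{-\psi_j}$. Normalize these weights to obtain $\pi$, and run the subroutine. The resulting block consists of $v$, the variables in $\mathcal P$, and the variables whose atoms were listed.

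The vertex $u$ is a guess at the dominant parent of $v$. A descendant that carries a noticeable multiple of $X_v$ is correlated with $u$ in the geometry of $K_0$, whereas the other parents are not. The penalty $\psi_j$ therefore suppresses the harmful descendants.

**Step 2. (Selection and signs)** Pool the blocks from all vertices. For each $v$, start from $\mathcal S=\emptyset$ and make $Q^3$ greedy additions. Each addition joins to $\mathcal S$ the block, with $v$ removed, that minimizes the least squares residual of $\mathbf x_v$ on the enlarged set.

Keep $j\in\mathcal S$ if its sample partial correlation with $v$, given $\mathcal S\setminus\{j\}$, exceeds $1/(3\sqrt Q)$ in absolute value. The kept variables estimate the Markov blanket. For positive models, report those with positive partial correlation as adjacent to $v$, and the rest as its co-parents.

The algorithm is unaffected by positive rescaling of the columns, so it may be run on standardized data. It takes time $p^3\,\mathrm{poly}(n,Q)$.

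## 4 Theoretical Properties

Throughout, $C$ is a sufficiently large absolute constant.

### 4.1 A Single Equation with Random Support

We first state the property of the subroutine on which everything rests. It places no condition on the angles between the atoms.

**Lemma 1.** *Fix $K_0$, the atoms and $\pi$. Let $\mathcal T$ contain each atom $w$ independently with probability $\vartheta_w\le Q^{16}\pi_w$, where $\pi_w\ge e^{-2Q}$ whenever $\vartheta_w>0$. Run the subroutine with $\mathbf y=\sum_{w\in\mathcal T}\mathbf a_w$. Call the run successful if $\|\mathbf a_w\|_{K_r}\le1$ for all $w\in\mathcal T$ and all $r\le R$. Then*
$$\mathbb P(|\mathcal T|\le Q\text{ and the run is not successful})\le Q^{-6}.$$

Now fix a vertex $v$. Let $(Z_j)_{j\ne v}$ be a centered Gaussian vector with any nonsingular covariance matrix. Fix real numbers $b_j,t_j$ and probabilities $\theta_j\le Q/p$, with $t_j=0$ whenever $\theta_j>0$. Let $T$ contain each $j$ independently with probability $\theta_j$. Given $T$, we observe $n$ independent copies of
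$$X_v=\sum_{i\in T}b_iZ_i+\varepsilon,\qquad X_j=Z_j+t_jX_v\quad(j\ne v),\tag{4}$$
where $\varepsilon\sim N(0,1)$ is independent of $Z$. Ordinary regression is the case $t=0$. In a DAG, $Z$ is the system obtained by setting $X_v$ to zero, and $t$ lists the total effects of $v$.

The following conditions are events determined by $T$.

- **(A1) Sparsity.** $|T|\le Q$.
- **(A2) Minimum effect.** $b_i^2\,\mathrm{Var}(Z_i\mid Z_{-i})\ge1/Q$ for all $i\in T$.
- **(A3) Signal size.** $\Gamma:=1+\sum_{i\in T}|b_i|\,\mathrm{sd}(Z_i)\le2^Q$.
- **(A4) Total effects.** $\sum_{j\neq v}\min\{1,\ t_j^2\Gamma^2/\mathrm{Var}(X_j)\}\le Q$.

Conditions (A2) and (A3) allow a relevant covariate to be predicted from the others with exponentially small relative error. Condition (A4) is void when $t=0$.

**Theorem 1.** *In model (4), let $n\ge Q^C$. The probability that (A1)–(A4) hold but Step 1 produces no block containing $T\cup\{v\}$ is at most $1/Q$.*

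The next lemma shows that Step 2 can ignore the many useless blocks. Let $E^*$ be the population residual of $X_v$ given all other variables.

**Lemma 2.** *For any nonsingular centered Gaussian distribution and $n\ge Q^C$, the following holds simultaneously for all $v$, with probability at least $1-e^{-Q}$. Suppose that $E^*=\sum_c\omega_cE_c$ is a convex combination of linear forms such that:*

- *each $E_c$ has coefficient one on $X_v$ and is supported in a block;*
- *together the forms involve at most $Q+1$ variables;*
- *$\sum_c\omega_c\mathrm{Var}(E_c)\le Q\,\mathrm{Var}(E^*)$.*

*Suppose also that every nonzero $\rho_{vj}^2$ is at least $1/(2Q)$. Then Step 2 returns the Markov blanket of $v$ with the correct signs.*

**Corollary 1 (Exact selection for every design).** *In model (4), let $t=0$ and $n\ge Q^C$. The probability that (A1)–(A3) hold but the algorithm does not return $T$ and the signs of its coefficients is at most $2/Q$.*

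If the ordering of a random DAG is known, Corollary 1 applies to the regression of each variable on its predecessors, whatever the signs of the coefficients.

### 4.2 Random Graphs

Fix an ordering of $V$, unknown to the algorithm. For each $i$ preceding $c$, include the edge $i\to c$ independently with probability $\theta_{ic}$. The potential coefficients and the error standard deviations are arbitrary numbers with
$$b_{ci},\ \sigma_c\in[1/B,B],$$
fixed before the graph is drawn. Values drawn independently of the graph are covered by conditioning.

Let $D\ge\log p$ be an integer.

- A vertex $c$ is *light* if it has at most $D$ parents and $\theta_{ic}\le D/p$ for all $i$.
- A vertex is *ordinary* if it and its children are light, and it lies on no cycle of length three or four.
- $\mathcal H$ is the event that all out-degrees and all lengths of directed paths are at most $D$.

A vertex is *recovered* if its adjacent vertices and its co-parents are both reported exactly.

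**Theorem 2.** *Let $0<\delta<1$, $Q\ge3(D+1)^4B^{16}/\delta$ and $n\ge Q^C$. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal H}\cdot\#\{\text{ordinary vertices that are not recovered}\}\big]\le\delta p .$$

The output also gives the v-structures at these vertices. If $i$ is ordinary, a chain $i-v-j$ is a v-structure exactly when $j$ is a co-parent of $i$.

#### 4.2.1 Erdős–Rényi Model

**Corollary 2.** *Suppose that $\theta_{ic}\le d/p$ for all pairs, where $d\ge1$. With $n=\mathrm{poly}(d,B,\log p,1/\delta)$ observations and polynomial time, the expected fraction of vertices that are not recovered is at most $\delta+2d^4/p$.*

This includes the Erdős–Rényi simulation model of Ha, Sun and Xie (2014). For some absolute $a>0$, the fraction of errors tends to zero in probability whenever $p\le\exp(n^a)$, $d,B\le n^a$ and $d^4=o(p)$.

#### 4.2.2 Scale-free Model

We use the independent-edge analogue of the Barabási–Albert model. For $i<j$, the edge $j\to i$ is present with probability $\min(1,d/\sqrt{ij})$, where $d\ge1$. As in the PenPC simulations, edges point from new vertices to old ones. For fixed $d$, the largest in-degree is of order $\sqrt p$.

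**Corollary 3.** *In this model, with $n=\mathrm{poly}(d,B,\log p,1/\delta)$ observations and polynomial time, the expected fraction of vertices that are not recovered is at most $6\delta+O((d\log p)^4/p)$.*

## 5 Conclusions

When the support is random, correlation among the covariates is no barrier to polynomial time neighborhood selection. For random DAGs with positive coefficients, almost all adjacency sets can therefore be estimated efficiently. This holds with growing degrees, exponentially many vertices and exponentially small sparse eigenvalues.

Three limitations remain. First, the exponents are far too large for practice, and we report no simulations. Second, the sample size is polynomial in $1/\delta$, which prevents a union bound over all vertices when $n\ll p$. Third, for coefficients of both signs and an unknown ordering, we have not verified (A4), and the signs of the partial correlations no longer distinguish edges from co-parents. It would also be valuable to know whether the log penalty itself, suitably randomized, has a similar guarantee.

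---

# Supplementary Materials

## S.1 An example with exponentially small sparse eigenvalues

The growth of variances in simulated DAGs is well known (Reisach, Seiler and Weichwald, 2021). Here is the quantitative form used in Section 1. Take the Erdős–Rényi model with edge probability $d/p$, unit coefficients and unit error variances, where $d\to\infty$ and $d\le\sqrt p$.

Cut the ordering into intervals of length $\lceil8p/d\rceil$. Call all vertices of the first interval good. Call a later vertex good if it has at least two good parents in the preceding interval. If half of an interval is good, the vertices of the next one are independently good with probability at least $1-5e^{-4}-o(1)>0.9$. By Hoeffding's inequality, with probability tending to one, at least half of every complete interval is good.

All covariances are nonnegative, so a good vertex in interval $l$ has variance at least $2^{l-1}$. Hence a fraction at least $1/4-o(1)$ of the vertices have variance at least $2^{d/20}$, although their variance given their parents is one. The correlation matrix of each such family has an eigenvalue at most $2^{-d/20}$.

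## S.2 Proofs

Put $\chi=m^{-2}$ and $\xi=m^{-5}$. All constants in $O(\cdot)$ are absolute.

We use one standard fact. The singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Whitening and a union bound give the following consequence for any $p$ centered jointly Gaussian variables, when $q$ is at most a fixed power of $Q$ and $n\ge Q^C$.

> **(Iso)** With probability at least $1-e^{-Q}$, every linear combination of at most $q$ of the variables has squared sample norm within a factor $1\pm\xi$ of its variance.

### S.2.1 Lemmas 3 and 4

**Lemma 3.** *Let $\nu$ be a distribution on vectors $\mathbf a_w$ with $\|\mathbf a_w\|_K^2\le H$. Add to $K$ the outer products of an $m$-draw from $\nu$, and let $W$ be a whitening of the result. Put $\bar{\mathbf a}_w=\mathrm{clip}(W\mathbf a_w)$ and $\Phi=\sum_w\nu(w)\bar{\mathbf a}_w\bar{\mathbf a}_w^{\mathsf T}$. Then*
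$$\mathbb E\|\Phi\|_F^2=\mathbb E\sum_{w,w'}\nu(w)\nu(w')\langle\bar{\mathbf a}_w,\bar{\mathbf a}_{w'}\rangle^2\le\frac{4\log(1+H)}m .$$
*The same holds with $m_0$ in place of $m$.*

*Proof.* Add the outer products one at a time, and let $K$ denote the current matrix. By the Sherman–Morrison formula, adding $\mathbf a_{w'}\mathbf a_{w'}^{\mathsf T}$ decreases $\log(1+\|\mathbf a_w\|_K^2)$ by at least
$$\frac{\langle\mathbf a_w,\mathbf a_{w'}\rangle_K^2}{(1+\|\mathbf a_w\|_K^2)(1+\|\mathbf a_{w'}\|_K^2)}\ge\frac14\langle\bar{\mathbf a}_w,\bar{\mathbf a}_{w'}\rangle^2 .$$
The potential $\sum_w\nu(w)\log(1+\|\mathbf a_w\|_K^2)$ is nonnegative and starts at most at $\log(1+H)$. Summing its expected decreases over $m$ additions proves the claim. ∎

**Lemma 4.** *Let $K=H+\sum_j\mathbf a_j\mathbf a_j^{\mathsf T}$ and $K'=H'+\sum_j\mathbf a'_j\mathbf a_j'^{\mathsf T}$, with $H$ positive definite. Suppose that, for some $\epsilon\le1/20$,*
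$$(1-\epsilon)H\preceq H'\preceq(1+\epsilon)H,\qquad \mathbf a_j'=(1+\epsilon_j)(\mathbf a_j+\tau_j\mathbf y),\qquad|\epsilon_j|\le\epsilon,\qquad\|\tau\|_2\|\mathbf y\|_K\le\epsilon .$$
*For any whitening $W$ of $K$, there is a whitening $W'$ of $K'$ with $\|W'\mathbf a-W\mathbf a\|\le7\epsilon\|W\mathbf a\|$ for all $\mathbf a$.*

*Proof.* The number $\sqrt{\mathbf f^{\mathsf T}K\mathbf f}$ is the Euclidean norm of the vector with entries $\sqrt{\mathbf f^{\mathsf T}H\mathbf f}$ and $\mathbf a_j^{\mathsf T}\mathbf f$. Also $|\mathbf y^{\mathsf T}\mathbf f|\le\|\mathbf y\|_K\sqrt{\mathbf f^{\mathsf T}K\mathbf f}$. By the triangle inequality, passing to $K'$ changes this norm by a relative amount at most $3\epsilon$. Thus $\|WK'W^{\mathsf T}-I\|\le7\epsilon$. Take $W'=(WK'W^{\mathsf T})^{-1/2}W$. ∎

### S.2.2 Proof of Lemma 1

Write $M=Q^{16}$, and let $\Phi_r$ be the matrix of Lemma 3 for the draw in round $r$. Lemma 3 applies with $H=e^{Q^2}$. Conditionally on everything before that draw,
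$$\mathbb E\|\Phi_r\|_F^2\le\gamma^2,\qquad\gamma:=3Q^{-59}.\tag{S1}$$
Define
$$\mu_r=\sum_w\pi_wL_r(w),\qquad\Theta_r=\sum_w\vartheta_wL_r(w),\qquad J_r=\sum_{\{w,w'\}\subseteq\mathcal T}|\langle\Delta_r(w),\Delta_r(w')\rangle| ,$$
where the last sum is over pairs of distinct atoms. Call round $r$ *regular* if $|\mathcal T|\le Q$, all earlier rounds are regular, and:

- (i) $\mu_{r-1}\le2$ and $\Theta_{r-1}\le\Theta_0+1$;
- (ii) $\|\mathbf a_w\|_{K_r}\le1$ for all $w\in\mathcal T$;
- (iii) $J_1+\dots+J_r\le1$.

Regularity is decided before $\boldsymbol\zeta_r$ is drawn. In a regular round no atom of $\mathcal T$ is clipped, so
$$\mathbf y_r=\bar{\mathbf y}_r+\boldsymbol\zeta_r,\qquad\bar{\mathbf y}_r=\sum_{w\in\mathcal T}\Delta_r(w),\qquad\|\bar{\mathbf y}_r\|\le\sqrt Q .$$
We bound the probability of each way in which regularity can first fail.

**Step 1: The total weights barely move.** Let $F_r=\sum_w\beta_wL_r(w)$, where $\beta$ is $\pi$ or $\vartheta$. In a regular round,
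$$\beta_wL_{r-1}(w)\le2M\nu_r(w),\qquad|\langle\bar{\mathbf y}_r,\Delta_r(w)\rangle|\le1 .$$
We use $|e^x-1|\le2|x|$ for $|x|\le1$, together with the Cauchy–Schwarz inequality. The mean of $F_r-F_{r-1}$ over $\boldsymbol\zeta_r$ has absolute value at most
$$4M\sum_w\nu_r(w)|\langle\bar{\mathbf y}_r,\Delta_r(w)\rangle|\le4M\|\Phi_r\|_F^{1/2}.$$
Its variance is at most
$$4M^2e^2\sum_{w,w'}\nu_r(w)\nu_r(w')\big|e^{\langle\Delta_r(w),\Delta_r(w')\rangle}-1\big|\le8e^2M^2\|\Phi_r\|_F .$$
By (S1), $\mathbb E[\,|F_r-F_{r-1}|;\ r\text{ regular}]\le12M\sqrt\gamma$. By Markov's inequality, regularity first fails through (i) with probability at most $24MR\sqrt\gamma=O(Q^{-8})$.

**Step 2: The true atoms stay nearly orthogonal.** This is the only step that uses the randomness of $\mathcal T$.

The *transcript* consists of the draws and the vectors $\mathbf y_r$. It determines all the quantities $\Delta_r$, $L_r$, $\mu_r$ and $\Theta_r$. Let $\mathbb P_0$ be its law when the response is zero. This law does not involve $\mathcal T$, and (S1) also holds under it.

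Fix $\mathcal T$, and consider the transcript up to and including the draw of round $r$. If all earlier rounds are regular, its likelihood ratio with respect to $\mathbb P_0$ is
$$\prod_{l<r}e^{\langle\mathbf y_l,\bar{\mathbf y}_l\rangle-\|\bar{\mathbf y}_l\|^2/2}\le e^{J_1+\dots+J_{r-1}}\prod_{w\in\mathcal T}L_{r-1}(w)\le e\prod_{w\in\mathcal T}L_{r-1}(w).$$
Abbreviate $L=L_{r-1}$. If (i) holds in round $r$, then for distinct $w,w'$,
$$\begin{aligned}\sum_{\mathcal T\ni w,w'}\mathbb P(\mathcal T)\prod_{x\in\mathcal T}L(x)&=\vartheta_wL(w)\,\vartheta_{w'}L(w')\prod_{x\ne w,w'}\big(1+\vartheta_x(L(x)-1)\big)\\&\le4M^2\nu_r(w)\nu_r(w')\,e^{\Theta_{r-1}-\Theta_0+2}\\&\le4e^3M^2\nu_r(w)\nu_r(w').\end{aligned}$$
Summing over unordered pairs gives
$$\mathbb E[J_r;\ \text{earlier rounds regular and (i) in round }r]\le2e^4M^2\,\mathbb E_0\|\Phi_r\|_F\le110M^2\gamma .$$
Hence regularity first fails through (iii), with (i) intact, with probability at most $110M^2R\gamma=O(Q^{-22})$.

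**Step 3: A true atom cannot stay long.** Suppose that the rounds before $r$ are regular and (i) holds in round $r$, but $\|\mathbf a_w\|_{K_r}>1$ for some $w\in\mathcal T$. Since $\|\mathbf a_w\|_{K_0}\le1$, we have $r>Q^3$. Since $K_{l+1}\succeq e^{-1/Q^3}K_l$, we have $\|\mathbf a_w\|_{K_l}^2\ge1/e$ in each of the preceding $Q^3$ rounds. Therefore
$$\mathcal V:=\sum_{l<r}\|\Delta_l(w)\|^2\ge Q^2/e .$$

Let $\mathcal M=\sum_{l<r}\langle\boldsymbol\zeta_l,\Delta_l(w)\rangle$. As a process in $r$, $\exp(-\mathcal M/2-\mathcal V/8)$ is a positive martingale with mean one. By the maximal inequality, $\mathcal M\ge-\mathcal V/4-2Q$ at all times and for all $w\in\mathcal T$, except with probability $Qe^{-Q}$. Using (iii) in round $r-1$,
$$\log L_{r-1}(w)\ge\mathcal M+\mathcal V/2-1\ge Q^2/(4e)-2Q-1 .$$
This contradicts $L_{r-1}(w)\le2/\pi_w\le2e^{2Q}$.

The three failure probabilities sum to less than $Q^{-6}$. ∎

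### S.2.3 Proof of Theorem 1

We may assume $p\ge m_0^4$ and $T\neq\emptyset$. Let $\mathbf z_j$ and $\boldsymbol\varepsilon$ be the scaled samples of $Z_j$ and $\varepsilon$. They are independent of $T$. Condition on them, and assume (Iso) for these variables with $q=2m_0$. Then $\|\boldsymbol\varepsilon\|\le2$.

Suppose that $K$ is $\lambda^2I$ plus nonnegative multiples of $\mathbf z_j\mathbf z_j^{\mathsf T}$, for $j$ in a set $\mathcal J$ of size at most $2m_0-2$. We have
$$|\langle\boldsymbol\varepsilon,\mathbf z_i\rangle_K|\le(2\xi/\lambda)\|\mathbf z_i\|_K\quad\text{for all }i,\tag{S2}$$
$$\|b_i\mathbf z_i\|_K\ge1/(Q\lambda)\quad\text{for }i\in T\setminus\mathcal J,\text{ under (A2)}.\tag{S3}$$
For (S2), the vector $K^{-1}\mathbf z_i$ lies in the span of $\mathbf z_i$ and $(\mathbf z_j)_{j\in\mathcal J}$, and has norm at most $\|\mathbf z_i\|_K/\lambda$. Apply (Iso) by polarization. For (S3), $\lambda\|b_i\mathbf z_i\|_K$ is at least the distance from $b_i\mathbf z_i$ to the span of $(\mathbf z_j)_{j\in\mathcal J}$. By (A2) and (Iso), this distance is at least $1/Q$.

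The set $\{2^{U+l}\|\mathbf y\|:l\in\mathbb Z\}$ is a geometric lattice with a uniform offset. It is therefore independent of $T$ and the data, and we condition on it too. Below, $s$ ranges over its $O(Q)$ points in $[4,2^{Q+3})$, and $\lambda=2^{-l'}s$ with $0\le l'\le2Q$. There are $O(Q^2)$ such pairs.

**Step 1: Ideal runs.** For each $(s,\lambda)$ and each $u$ with $\theta_u>0$, we define a run whose atoms and weights do not depend on $T$. Let $K_0^\circ,N_j^\circ,\phi^\circ$ be given by (3), with $\mathbf z$ in place of $\mathbf x$. Call $j$ *contaminated* if $|t_j|>\chi N_j^\circ$, and *clean* otherwise. Set
$$\psi_j^\circ=\begin{cases}Q^9,&j\text{ contaminated},\\ \min\{Q^9,\ m^3|\phi^\circ(\mathbf z_j+t_jb_u\mathbf z_u)|/N_j^\circ\},&j\text{ clean}.\end{cases}$$
The ideal atoms are $\kappa\mathbf z_j/N_j^\circ$. They are weighted as in the algorithm, using $\psi^\circ$.

Call $i$ *eligible* if $e^{-Q^2}\le|b_i|N_i^\circ\le1$, and either $i=u$ or $\psi_i^\circ\le1$. An eligible $i$ has an ideal atom $\mathbf a^\circ_{w(i)}$ with
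$$b_i\mathbf z_i=\eta_i\,\mathbf a^\circ_{w(i)},\qquad1-Q^{-12}\le\eta_i\le1 .\tag{S4}$$
The ideal response $\mathbf y^\circ$ is the sum of these atoms over the eligible $i\in T$.

The total weight before normalization is at most $6pQ^{14}$. An eligible atom has weight at least $1/e$, and the atom of $u$ has weight $p$. So Lemma 1 applies conditionally on $\mathcal P$ and on $u\in T$. Since $\sum_u\theta_u\le Q$, a union bound gives
$$\mathbb P(|T|\le Q\text{ and some ideal run with }u\in T\text{ is unsuccessful})=O(Q^{-3}).\tag{S5}$$

**Step 2: Choice of the triple.** Put $\tau_j=\min\{1,|t_j|s/\|\mathbf z_j\|\}$. Call $s$ *admissible* if $\sum_j\tau_j^2\le Q^2$. This property does not depend on $T$ or $\mathcal P$. For admissible $s$, the set $\mathcal D=\{j:\tau_j>\chi\}$ has at most $Q^2m^4$ elements and contains every contaminated variable.

Let $W_0^\circ$ whiten $K_0^\circ$. Put $\bar{\mathbf z}_j=\mathrm{clip}(sW_0^\circ\mathbf z_j/\|\mathbf z_j\|)$, and let $\mathbf f_j$ be the unit vector in that direction. Lemma 3, applied to $\mathcal P$, gives $\mathbb E\|\Phi\|_F^2\le12Q/m_0$. Since $\theta_j\le Q/p$,
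$$\mathbb E\Big[\sum_{i\ne j\in T}\langle\bar{\mathbf z}_i,\bar{\mathbf z}_j\rangle^2+\sum_{i\in T,\,j\in\mathcal D}\langle\bar{\mathbf z}_i,\mathbf f_j\rangle^2\Big]\le Q^2\,\mathbb E\|\Phi\|_F^2+Q|\mathcal D|\,\mathbb E\|\Phi\|_F=O(Q^4m^{-11}).$$
Except with probability $O(Q^6/m)$, all these inner products are at most $\xi$ in absolute value, for all admissible $s$ and all $\lambda$. Assume this from now on.

Let $T$ satisfy (A1)–(A4), and take the lattice point $s\in[4\Gamma,8\Gamma)$. By (Iso), $1/2\le\|\mathbf y\|\le s/2$ and $\|b_i\mathbf z_i\|\le s/2$ for $i\in T$. In particular, the algorithm tries this $s$.

If $|t_j|\Gamma\le\mathrm{sd}(X_j)/2$, then $\mathrm{sd}(Z_j)\ge\mathrm{sd}(X_j)/2$, so $\tau_j\le32|t_j|\Gamma/\mathrm{sd}(X_j)$. Otherwise the $j$th term of (A4) is at least $1/4$. Hence $\sum_j\tau_j^2\le1024Q$, and $s$ is admissible.

At most $Q^4m_0^2m^{10}$ variables have $\tau_j>\xi/(Qm_0)$. Since $p\ge m_0^4$, the sample $\mathcal P$ avoids these variables and $T$, except with probability $O(1/m)$. Assume this too.

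The quantity $\max_{i\in T}\|b_i\mathbf z_i\|_{K_0^\circ}$ is at most $1/2$ when $\lambda=s$. By (S3), it exceeds $1/2$ at the smallest $\lambda$. Halving $\lambda$ at most doubles it. Choose $\lambda$ for which it lies in $(1/4,1/2]$, and let $u\in T$ attain the maximum. By (S3),
$$\lambda\ge2/Q,\qquad\text{and hence}\qquad\|\mathbf y\|_{K_0^\circ}\le2Q .$$

Each $W_0^\circ\mathbf z_j/N_j^\circ$ is a multiple of $\bar{\mathbf z}_j$ by a factor at most one. Also $\|\bar{\mathbf z}_u\|>1/4$. Therefore
$$|\phi^\circ(\mathbf z_j)|\le4\xi N_j^\circ\qquad\text{for }j\in(T\setminus\{u\})\cup\mathcal D.\tag{S6}$$
For $i\in T$, we have $t_i=0$ and $1/(Qs)\le|b_i|N_i^\circ\le1$. Together with (S6), this shows that every member of $T$ is eligible.

**Step 3: The actual and ideal weights nearly agree.** For $j\in\mathcal P$,
$$s\mathbf x_j/\|\mathbf x_j\|=(1+O(\tau_j))\big(s\mathbf z_j/\|\mathbf z_j\|\pm\tau_j\mathbf y\big).$$
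So Lemma 4 applies to $K_0^\circ$ and $K_0$ with $\epsilon=O(\xi)$. Since $\mathbf x_u=\mathbf z_u$, it gives $|\phi(\mathbf a)-\phi^\circ(\mathbf a)|=O(\xi)\|\mathbf a\|_{K_0^\circ}$. By (S2) and (S6), $\phi^\circ(\mathbf y)=\phi^\circ(b_u\mathbf z_u)+O(Q\xi)$. Substituting $\mathbf x_j=\mathbf z_j+t_j\mathbf y$, we obtain for every $j$
$$\phi(\mathbf x_j)=\phi^\circ(\mathbf z_j+t_jb_u\mathbf z_u)+O(\xi N_j^\circ+Q\xi|t_j|),\qquad N_j=N_j^\circ+O(\xi N_j^\circ+Q|t_j|).$$

If $j$ is contaminated, then (S6) and $|\phi^\circ(b_u\mathbf z_u)|>1/4$ give $|\phi(\mathbf x_j)|\ge|t_j|/5$. Also $N_j\le2|t_j|/\chi$. Since $m^3\chi/10\ge Q^9$, we get $\psi_j=Q^9=\psi_j^\circ$.

If $j$ is clean, then $N_j/N_j^\circ=1+O(Q\chi)$ and $|\psi_j-\psi_j^\circ|=O(Q^{10}m^{-2})$. Each actual atom $\mathbf a_w$ of $j$ satisfies
$$\mathbf a_w=(1+O(Q\chi))(\mathbf a_w^\circ+\tau'_w\mathbf y),\qquad|\tau'_w|\le\chi.\tag{S7}$$

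**Step 4: Coupling the two runs.** Put $\lambda_r^2=e^{1-r/Q^3}\lambda^2$. Let $r^*$ be the first round with $\lambda_r<1/Q$. Then $r^*\le R$, and $\lambda_r\ge1/(2Q)$ for $r\le r^*$.

We couple the actual and ideal runs through round $r^*$, so that both list the same atoms, all of clean variables. We abandon the coupling if the ideal run becomes unsuccessful.

Suppose that the lists agree after the draw of round $r\le r^*$, and that the ideal run has been successful so far. By (S4), $\|\mathbf y\|_{K_r^\circ}\le Q+2/\lambda_r\le5Q$. By (S7), Lemma 4 applies to $K_r^\circ$ and $K_r$ with
$$\epsilon=Q^4m^{-3/2}.$$
Choose the whitenings $W_r^\circ,W_r$ as in that lemma. Since
$$\|\mathrm{clip}(\mathbf a)-\mathrm{clip}(\mathbf b)\|\le2\|\mathbf a-\mathbf b\|/\max(1,\|\mathbf b\|),$$
the atoms of clean variables satisfy $\|\Delta_r(w)-\Delta_r^\circ(w)\|=O(\epsilon)$. Moreover, (S4) gives
$$\|W_r\mathbf y-W_r^\circ\mathbf y^\circ-W_r^\circ\boldsymbol\varepsilon\|\le2Q^{-11}.$$
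The total variation distance between $N(0,I)$ and $N(\mathbf b,I)$ is at most $\|\mathbf b\|$. We can therefore couple the added noises so that, except with probability $2Q^{-11}$,
$$\mathbf y_r=\mathbf y_r^\circ+Q^{-1/2}W_r^\circ\boldsymbol\varepsilon .$$

There are at most $e^{2Q}$ atoms. Except with probability $e^{-Q}$, the ideal noise satisfies $|\langle\boldsymbol\zeta_r^\circ,\mathbf f\rangle|\le Q\|\mathbf f\|$ for all the vectors $\mathbf f$ of the forms $\Delta_r(w)$, $\Delta_r^\circ(w)$ and $\Delta_r(w)-\Delta_r^\circ(w)$. On these events, two things follow.

- In both runs, every increment of $\log L$ is $O(Q)$.
- For atoms of clean variables, the two increments differ by $O(Q\epsilon)$. Here (S2) bounds $\langle W_r^\circ\boldsymbol\varepsilon,\Delta_r^\circ(w)\rangle$ by $O(Q\xi)$.

While the coupling lasts, the unnormalized log-weights of clean atoms thus differ by $O(Q^{10}m^{-3/2})$. This includes the initial difference from Step 3. In either run, the atoms of contaminated variables have total sampling probability at most $\exp\{O(Q^6)-Q^9\}$, by comparison with an atom of $u$.

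Each sampled atom can therefore be made common to both runs and clean, except with probability $O(Q^{10}m^{-3/2})$. There are at most $mR$ samples and $R$ noise vectors. Apart from failure of the ideal run, the coupling fails with probability $O(Q^{-6})$.

If the ideal run is successful, then $\|b_i\mathbf z_i\|_{K^\circ_{r^*}}\le1$ for all $i\in T$. Since $\lambda_{r^*}<1/Q$, inequality (S3) forces every $i\in T$ to have a listed atom. If the coupling holds, the actual block contains $T\cup\{v\}$. Together with (S5), all the failure probabilities sum to less than $1/Q$. ∎

### S.2.4 Proof of Lemma 2

Assume (Iso) for the observed variables with $q=Q^3m_0^4+Q+1$. Write $\mathbf E_c,\mathbf E^*$ for the sample vectors. Let $\mathbf r_l$ be the residual after $l$ additions, and put
$$h_l=\|\mathbf r_l\|^2-\|\mathbf E^*\|^2,\qquad\Lambda=\sum_c\omega_c\|\mathbf E_c\|^2 .$$
For $0\le\alpha\le1$, each vector $(1-\alpha)\mathbf r_l+\alpha\mathbf E_c$ is an available residual after one more addition. Averaging their squared norms with weights $\omega_c$, and using convexity, gives
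$$h_{l+1}\le(1-\alpha)h_l+\alpha^2\Lambda .$$
With $\alpha=2/(l+2)$, induction yields $h_l\le4\Lambda/(l+2)$ for $l\ge1$. By (Iso), the final set satisfies
$$\mathrm{Var}(X_v\mid X_{\mathcal S})\le(1+5Q^{-2})\mathrm{Var}(E^*).$$
Omitting a member $j$ of the Markov blanket leaves variance at least $\mathrm{Var}(E^*)/(1-\rho_{vj}^2)$, which is larger. So $\mathcal S$ contains the blanket.

The population regression on $\mathcal S$ is therefore the full regression. The partial correlation of $v$ and $j$ given $\mathcal S\setminus\{j\}$ vanishes outside the blanket. Inside the blanket it has the sign of $\rho_{vj}$, and at least the same magnitude, because
$$\mathrm{Var}(X_v\mid X_{\mathcal S\setminus\{j\}})\ge\mathrm{Var}(X_v\mid X_{V\setminus\{v,j\}}).$$
Schur complements inherit the bounds in (Iso), so the sample partial correlations have error $O(\xi)$. The threshold $1/(3\sqrt Q)$ separates the two cases. ∎

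### S.2.5 Proof of Corollary 1

Here $E^*=\varepsilon$, which is supported on $T\cup\{v\}$. By (A2), $\rho_{vi}^2\ge1/(Q+1)$ for $i\in T$. Apply Theorem 1, and then Lemma 2 with a single form. ∎

### S.2.6 Proof of Theorem 2

Fix $v$ with $\theta_{iv}\le D/p$ for all $i$, and condition on all edges that do not point into $v$. Let $Z$ solve (1) with $X_v$ set to zero. Then $X_j=Z_j+t_{jv}X_v$, and neither $Z$ nor $(t_{jv})_j$ depends on $\mathrm{pa}(v)$. Potential parents have $t_{jv}=0$. After dividing $X_v$ by $\sigma_v$, this is model (4) with $T=\mathrm{pa}(v)$.

We check the conditions on the event that $\mathcal H$ holds and $v$ is light. Condition (A1) is immediate.

The nonzero entries of $A$ have absolute values in $[B^{-2},B^2]$. So the diagonal entries of the concentration matrices of $X$ and $Z$ are at most $(D+1)B^4$. The quantity in (A2) is therefore at least $1/((D+1)B^8)$.

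Summing over paths gives $\mathrm{sd}(X_j)\le(D+1)B(pB)^D$, which implies (A3).

For (A4), partition $V$ into at most $D+1$ classes, according to the length of the longest directed path ending at each vertex. A directed path meets each class at most once. Hence, for a class $\mathcal A$, the variable $X_j-\sum_{v\in\mathcal A\setminus\{j\}}t_{jv}X_v$ has nonnegative coefficients on all the errors. So does each $t_{jv}X_v$. It follows that
$$\sum_{v\in\mathcal A\setminus\{j\}}t_{jv}^2\mathrm{Var}(X_v)\le\mathrm{Var}(X_j).$$
Let $I(v)=\sum_{j\neq v}t_{jv}^2\mathrm{Var}(X_v)/\mathrm{Var}(X_j)$. Summing the last display gives $\sum_vI(v)\le(D+1)p$.

For light $v$, positivity also gives $\sigma_v\Gamma\le(D+1)\,\mathrm{sd}(X_v)$. The sum in (A4) is thus at most $(D+1)^2I(v)$. Consequently, at most $(D+1)^3p/Q$ light vertices violate (A4).

By Theorem 1, the expected number of light vertices whose family lies in no block, counted on $\mathcal H$, is at most $((D+1)^3+1)p/Q$. Each such family contains at most $D+1$ vertices.

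Let $v$ be an ordinary vertex that belongs to none of these missed families. By (2),
$$E^*=\sum_c\frac{A_{cv}^2}{\Omega_{vv}}E_c,\qquad E_c=\frac{(AX)_c}{A_{cv}},$$
where $c$ ranges over $v$ and its children. Each $E_c$ is supported in a block. Together they involve at most $(D+1)^2$ variables, and
$$\sum_c\frac{A_{cv}^2}{\Omega_{vv}}\mathrm{Var}(E_c)\le\frac{D+1}{\Omega_{vv}}=(D+1)\mathrm{Var}(E^*).$$
Each nonzero $\Omega_{vj}$ with $j\ne v$ is a single term of (2), so $|\rho_{vj}|\ge1/((D+1)B^8)$. Lemma 2 and the sign rule of Section 2.1 show that $v$ is recovered.

The expectation in the theorem is therefore at most
$$p\big[(D+1)((D+1)^3+1)/Q+e^{-Q}\big]\le\delta p .\qquad∎$$

### S.2.7 Proofs of Corollaries 2 and 3

A sum of independent indicators with mean at most $D/8$ exceeds $D$ with probability at most $(e/8)^D\le e^{-D}$.

For Corollary 2, take $D=\lceil8(d+\log p)\rceil$. The expected number of directed paths with $D$ edges is at most $p\,d^D/D!\le pe^{-D}$. Except with probability $2p^{-7}$, the event $\mathcal H$ holds and all vertices are light. A given vertex lies on a cycle of length three or four with probability at most $d^4/p$. Apply Theorem 2.

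For Corollary 3, assume $p\ge3$, and put $\eta=(\delta/d)^2$ and $D=\lceil20d\log p/\eta\rceil$. Expected out-degrees are at most $2d$. The expected number of directed paths with $D+1$ edges is at most
$$4pd\,\frac{(d(1+\log p))^D}{D!}\le4pd\,e^{-D}.$$
Every edge into a vertex $i\ge\eta p$ has probability at most $d/(\eta p)$. Thus, except with probability $O(1/p)$, the event $\mathcal H$ holds and all such vertices are light.

The expected number of edges into vertices $i<\eta p$ is at most $4d\sqrt\eta\,p=4\delta p$. The expected number of vertices on cycles of length three or four is $O((d\log p)^4)$. So the expected fraction of vertices that are not ordinary is at most $5\delta+O((d\log p)^4/p)$. Theorem 2 completes the proof. ∎
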